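# The Regret of Multi-Armed Bandits with Betting, to Second Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a stochastic bandit with betting, the learner divides $K$ coins among the arms in each of $T$ rounds and sees one sample from each arm it has bet on. We give an algorithm whose regret is at most $K$ times that of follow-the-leader with full information, plus $\mathcal O(\ln K+\ln T)$. For Bernoulli arms we prove that both terms are optimal, including their constants, however $K$ grows with $T$. The second term has a phase transition, beyond which the Lai–Robbins divergence no longer determines how long an arm must be explored.

## 1. Introduction

A gambler facing $N$ slot machines can learn about a machine only by playing it (Lai & Robbins, 1985). Niculescu-Mizil (2009) gave this gambler $K$ coins per round and allowed bets. A stake of $m$ coins earns $m$ times the machine's payoff, but it reveals only one sample. Equivalently, $K$ cooperating learners pool their observations, and learners who choose the same machine get the same payoff.

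Regret is measured against always staking everything on the best machine. If $\Delta_i$ is the gap between the best mean and the mean of arm $i$, the main theorem of Niculescu-Mizil (2009) bounds the regret by

$$\ln T\sum_{i\ge2}\frac{40}{\Delta_i}+\Big(2+\frac{2\pi^2}{3}\Big)\sum_{i\ge2}\Delta_i+(K-1)\sum_{i\ge2}\Big(\frac{16}{\Delta_i}+\frac{\pi^4}{90}\Big).$$

That paper leaves open the gap between this bound and a lower bound of order $\ln T+\ln K$. Some linear dependence on $K$ is unavoidable, because the first $K$ coins are bet blindly. The questions are how large the linear term must be, and what has to be paid on top of it.

We answer both. Let $F_T$ be the regret of a gambler who has one coin, sees every payoff for free, and always plays the machine with the best record. This quantity is bounded in $T$. For rewards in $[0,1]$, our algorithm has regret at most

$$K F_T+(1+o(1))\sum_{i:\Delta_i>0}\Delta_i\,\min\Big\{T,\ \max\Big\{\frac{\ln K}{J_i},\ \frac{\ln (KT)}{I_i}\Big\}\Big\}$$

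as $T\to\infty$, uniformly in $K$. We prove a matching lower bound for Bernoulli arms. Here $I_i$ is the Lai–Robbins divergence between arm $i$ and the best arm. The smaller quantity $J_i$ is the divergence to the nearest problem in which arm $i$ is best, when all the means may move.

The two terms in the maximum reflect two reasons to explore. The familiar one is that arm $i$ might have the best *mean*. The other is that arm $i$ might later have the best *record*, in which case missing a few of its payoffs could misdirect a stake of order $K$.

## 2. Related work

For $K=1$, Lai and Robbins (1985) determined the optimal coefficient of $\ln T$, and Auer et al. (2002) gave finite-time logarithmic bounds. The coefficient is attained by DMED (Honda & Takemura, 2010) and KL-UCB (Cappé et al., 2013). We borrow from DMED the idea of sweeping through a list of arms chosen by a divergence test. Our bound on how often the best arm fails that test follows the analysis of KL-UCB in Lattimore and Szepesvári (2020, Chapter 10).

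With full information, the optimal regret in terms of the smallest gap $\Delta$ is of order $(\ln N)/\Delta$ (Mourtada & Gaïffas, 2019). Kotłowski (2016) showed that for binary losses, follow-the-leader is the best permutation-invariant strategy on every instance. The first term of our lower bound is his result. To obtain the second, we quantify the cost of departing from the leader.

Other ways of observing several arms per round include multiple plays of distinct arms (Anantharam et al., 1987), paid observations (Seldin et al., 2014), and free side observations (Degenne et al., 2018). In none of them does the learner divide a stake. For the betting model, we know of no earlier improvement on Niculescu-Mizil (2009).

Stopping an experiment once the decision of a longer experiment can be foreseen is known as curtailment (Bechhofer & Kulkarni, 1982; Lan et al., 1982). We apply this idea to all future decisions of follow-the-leader at once. Our statistic is a penalized form of the likelihood ratio used in best-arm identification (Garivier & Kaufmann, 2016), and we combine evidence across arms through exponential moments, in the spirit of Kaufmann and Koolen (2021). Those works locate the true means, whereas we need to locate the future empirical means.

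## 3. Main Result

Rewards lie in $[0,1]$ and are independent across arms and rounds. Arm $i$ has a fixed distribution with mean $\mu_i$. For the analysis we order the arms so that $\mu_1\ge\dots\ge\mu_N$, assume $\mu_1>\mu_N$, and put $\Delta_i=\mu_1-\mu_i$. If $b_i(t)$ coins are bet on arm $i$ in round $t$, the regret is $R_T=\mathbb E\sum_{t\le T}\sum_i b_i(t)\Delta_i$.

Let $L_t$ be the arm with the highest total reward over rounds $1,\dots,t-1$, counting unobserved rewards too. Ties are broken by a uniformly random order of the arms. Define

$$F_T=\mathbb E\sum_{t=1}^T\Delta_{L_t}.$$

Hoeffding's bound gives $\mathbb P[L_{n+1}=i]\le e^{-n\Delta_i^2}$, so $F_T\le 1+\sum_{i:\Delta_i>0}1/\Delta_i$. Let $\Delta$ be the smallest positive gap. Using the maximal inequality $\mathbb E\Delta_{L_{n+1}}\le\sqrt{\ln N/(2n)}$ for $n\le\lceil\ln N/\Delta^2\rceil$ also gives $F_T=\mathcal O((\ln N)/\Delta)$.

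We write $d(a,x)=a\ln\frac ax+(1-a)\ln\frac{1-a}{1-x}$, with the usual conventions at the boundary. This function is lower semicontinuous on $[0,1]^2$, grows as its arguments move apart, and satisfies Pinsker's inequality $d(a,x)\ge2(a-x)^2$. For the average $\bar X_n$ of $n$ independent rewards with mean $\mu$, Hoeffding (1963) proved

$$\mathbb P[\bar X_n\le a]\le e^{-nd(a,\mu)}\qquad(a\le\mu),\tag{1}$$

and the corresponding bound for the upper tail.

Let $\Lambda_i=\{\lambda\in[0,1]^N:\lambda_i=\max_j\lambda_j\}$. When all means lie in $(0,1)$, define $I_i=d(\mu_i,\mu_1)$ and

$$J_i=\min_{\lambda\in\Lambda_i}\sum_{j}d(\mu_j,\lambda_j)=\min_{\mu_i\le x\le\mu_1}\Big[d(\mu_i,x)+\sum_{j:\mu_j>x}d(\mu_j,x)\Big].\tag{2}$$

The second form comes from setting $\lambda_i=x$ and $\lambda_j=\min\{\mu_j,x\}$ for $j\ne i$. For a suboptimal arm $i$,

$$\Delta_i^2\le J_i<I_i,\qquad\text{and}\qquad J_j<J_i\ \text{ whenever }\mu_j>\mu_i.\tag{3}$$

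The first inequality follows from Pinsker's. The second holds because the bracket in (2) equals $I_i$ at $x=\mu_1$ and has a positive left derivative there. For the third, take the minimizer $x$ for arm $i$ and evaluate the bracket for arm $j$ at $\max\{x,\mu_j\}$. Finally, put

$$\Gamma_i=\min\Big\{T,\ \max\Big\{\frac{\ln K}{J_i},\ \frac{\ln(KT)}{I_i}\Big\}\Big\}.$$

Our algorithm works in *sweeps*, each lasting one or more rounds. At the start of a sweep, arm $i$ has been observed $n_i$ times and has empirical mean $\hat\mu_i$. We use the thresholds

$$\alpha_t=\ln\big(Kt(1+\ln t)^2\big),\qquad \beta=2+\ln\big(K(1+\ln K)\big),\qquad\gamma_n=\ln(4N\beta n^3).$$

Let $d_n(y,x)=\min\{d(a,x):a\in[0,1],\ |a-y|\le1/n\}$, and define

$$\varphi_n(y,x)=\big(n\,d_n(y,x)-\gamma_n\big)_+,\qquad W_i=\min_{\lambda\in\Lambda_i}\sum_j\varphi_{n_j}(\hat\mu_j,\lambda_j).$$

As in (2), computing $W_i$ is a one-dimensional minimization. A large $W_i$ is evidence that arm $i$ will never again have the best record.

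The algorithm keeps a shrinking set $C_t$ of *contenders*. It samples all contenders, together with any other arm that might still have the best mean. As in Niculescu-Mizil (2009), a first phase gives these arms one coin each, and a second gives the spare coins to the empirical leader. The horizon is not needed.

> **Algorithm 1**
>
> Draw a uniformly random order of the arms, and use it to break ties.
>
> **for** sweep $t=1,2,\dots$ **do**
>
> 1. If $t=1$, let $\ell_1$ be the first arm in the order and set $C_1=S_1=[N]$. Otherwise:
>    - $\ell_t\leftarrow$ the arm with the highest $\hat\mu_i$.
>    - (Test) $C_t\leftarrow\{i\in C_{t-1}:W_i\le\beta\}$.
>    - (Reset) If $\ell_t\notin C_t$, then $C_t\leftarrow\emptyset$.
>    - $S_t\leftarrow C_t\cup\{i:n_i\,d(\hat\mu_i,\hat\mu_{\ell_t})\le\alpha_t\}$. This set contains $\ell_t$.
> 2. PHASE 1: Assign one coin to each arm of $S_t$, with $\ell_t$ last, filling the next $\lceil|S_t|/K\rceil$ rounds in turn.
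> 3. PHASE 2: Assign the unused coins of the last of these rounds to $\ell_t$.
> 4. Play these rounds. Update $n_i$ and $\hat\mu_i$ with the one new sample of each $i\in S_t$.

In both theorems, $o(1)$ denotes a quantity that tends to zero as $T\to\infty$, uniformly over $K\ge1$, with the reward distributions fixed.

**Theorem 1** *There is an absolute constant $c$ such that, for all $K,T\ge1$, Algorithm 1 satisfies*

$$R_T\le(K-1)F_T+\sum_{i:\Delta_i>0}\frac{4\ln T+c\ln\big(2K\min\{T,N/\Delta_i\}\big)}{\Delta_i}.\tag{4}$$

*If all means lie in $(0,1)$, it also satisfies*

$$R_T\le KF_T+(1+o(1))\sum_{i:\Delta_i>0}\Delta_i\Gamma_i.\tag{5}$$

**Proof:**

Let $X_{i,1},X_{i,2},\dots$ be the successive samples of arm $i$, drawn independently in advance, and let $\bar X_{i,s}$ be the average of the first $s$. We realize $L_t$ on the same array, as the maximizer of $\bar X_{i,t-1}$ under the algorithm's tie-breaking order, with $L_1=\ell_1$.

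Let $n_{i,T}$ count the sweeps $t\le T$ with $i\in S_t$. The first $T$ sweeps cover the first $T$ rounds, and each sweep spends at most $K-1$ coins in Phase 2. Hence

$$R_T\le\sum_i\Delta_i\,\mathbb E[n_{i,T}]+(K-1)\,\mathbb E\sum_{t=1}^T\Delta_{\ell_t}.\tag{6}$$

We first prove an estimate used in both phases, and then bound the two terms.

**Bad sweeps.** Fix a suboptimal arm $i$ and $0<\varepsilon\le\Delta_i/2$. Call a sweep $t\ge2$ *bad* if $i\in S_t$ and either $\hat\mu_i\ge\mu_i+\varepsilon$ or $\hat\mu_{\ell_t}\le\mu_1-\varepsilon$. Let $B_i(\varepsilon)$ be the number of bad sweeps in the infinite run. We claim that for every integer $m\ge0$,

$$\mathbb E\big[(B_i(\varepsilon)-2m)_+\big]\le\frac1{\varepsilon^2}\Big(e^{-2m\varepsilon^2}+\frac1{2K}\Big).\tag{7}$$

Let $D$ count the sweeps $t\ge2$ with $\hat\mu_{\ell_t}\le\mu_1-\varepsilon$ and $1\notin S_t$. We always have $\hat\mu_1\le\hat\mu_{\ell_t}$, and the count of an arm increases whenever it is in $S_t$. Therefore

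$$B_i(\varepsilon)\le 2m+\#\{s>m:\bar X_{i,s}\ge\mu_i+\varepsilon\}+\#\{s>m:\bar X_{1,s}\le\mu_1-\varepsilon\}+D.$$

By (1), each of the two middle terms has expectation at most $e^{-2m\varepsilon^2}/(2\varepsilon^2)$.

Suppose sweep $t$ is counted by $D$, and write $s=n_1$ and $y=\bar X_{1,s}$. Then $y\le\hat\mu_{\ell_t}\le\mu_1-\varepsilon$, so $s\,d(y,\mu_1-\varepsilon)>\alpha_t$. Also,

$$d(y,\mu_1)-d(y,\mu_1-\varepsilon)=\int_{\mu_1-\varepsilon}^{\mu_1}\frac{x-y}{x(1-x)}\,dx\ge2\varepsilon^2 .$$

Thus $s\,d(y,\mu_1)>\alpha_t+2s\varepsilon^2$, and (1) gives

$$\mathbb E[D]\le\sum_{t\ge2}\frac{1}{Kt(1+\ln t)^2}\sum_{s\ge1}e^{-2s\varepsilon^2}\le\frac1{2K\varepsilon^2}.$$

This proves (7). In particular, $\mathbb E[B_i(\varepsilon)]\le3/(2\varepsilon^2)$.

**Regret in Phase 1: finite time.** Take $\varepsilon=\Delta_i/4$, and consider a sweep $2\le t\le T$ that has $i\in S_t$ and is not bad. In this sweep $\hat\mu_{\ell_t}-\hat\mu_i>\Delta_i/2$. Write $n=n_i$.

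If $i\notin C_t$, the definition of $S_t$ and Pinsker's inequality give

$$n\le\frac{2\alpha_T}{\Delta_i^2}\le\frac{4\ln T+2\ln K+2}{\Delta_i^2}.$$

If $i\in C_t$, then also $\ell_t\in C_t$, so both arms have $n=t-1$ samples. Every $\lambda\in\Lambda_i$ differs from $\hat\mu$ by more than $\Delta_i/4$ in one of these two coordinates. For $n\ge8/\Delta_i$ this yields $\beta\ge W_i\ge n\Delta_i^2/32-\gamma_n$. Hence

$$n\le32(\beta+\gamma_n)/\Delta_i^2,\tag{8}$$

which also holds trivially when $n<8/\Delta_i$.

We have $\beta+\gamma_n=\mathcal O(\ln(2KNn))$. So every solution of (8) is at most some $h_i=\mathcal O(\ln(2KN/\Delta_i)/\Delta_i^2)$. If $N<KT$, then (8) and $n\le T$ also give $n=\mathcal O(\ln(2KT)/\Delta_i^2)$. The constants here are absolute.

Each value of $n_i$ occurs in at most one sweep with $i\in S_t$. Adding the first sweep and the bad ones, we obtain for $N<KT$

$$\mathbb E[n_{i,T}]\le\frac{4\ln T+\mathcal O\big(\ln(2K\min\{T,N/\Delta_i\})\big)}{\Delta_i^2}.\tag{9}$$

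Let $\tau_i$ be the number of sweeps in the infinite run in which $i$ is a contender. The derivation of (8) did not use $t\le T$, so

$$\tau_i\le1+h_i+B_i(\Delta_i/4).\tag{10}$$

**Regret in Phase 1: the exact constant.** Assume that all means lie in $(0,1)$. By (3), every sufficiently small $\eta>0$ satisfies $(1+\eta)J_j<J_i$ for all $j$ with $\mu_j>\mu_i$. Put $n=\lceil(1+\eta)\beta/J_i\rceil$. We show that

$$\mathbb P[\tau_i>n]\to0\qquad\text{as }K\to\infty.\tag{11}$$

Fix an array on which $\bar X_{k,s}\to\mu_k$ for every $k$, as happens almost surely. Suppose that $i\in C_{n+1}$ for arbitrarily large $K$, and take limits along those values of $K$.

Let $\mu_j>\mu_i$, and let $\lambda\in\Lambda_j\cap(0,1)^N$ attain $J_j$. In each of the sweeps $2,\dots,n+1$, all counts are at most $n$. So for large $K$,

$$W_j\le\sum_k\max_{s\le n}\,s\,d(\bar X_{k,s},\lambda_k)=n\,(J_j+o(1))<\beta .$$

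Thus the test does not remove $j$ in these sweeps. No reset has occurred either, since $i\in C_{n+1}$. All arms in $U=\{i\}\cup\{j:\mu_j>\mu_i\}$ therefore have exactly $n$ samples at the start of sweep $n+1$. In that sweep,

$$W_i\ge n\min_{\lambda\in\Lambda_i}\sum_{j\in U}d_n(\bar X_{j,n},\lambda_j)-N\gamma_n.$$

By compactness and lower semicontinuity, the limit inferior of this minimum is at least $\min_{\lambda\in\Lambda_i}\sum_{j\in U}d(\mu_j,\lambda_j)$. This equals $J_i$, because only arms of $U$ appear in the second form of (2). Since $N\gamma_n=\mathcal O(\ln\beta)$, we get $W_i\ge(1+\eta-o(1))\beta>\beta$, contradicting $i\in C_{n+1}$. So almost surely $\tau_i\le n$ for all large $K$, which proves (11).

By (10) and (11),

$$\mathbb E[(\tau_i-n)_+]\le(1+h_i)\,\mathbb P[\tau_i>n]+24/\Delta_i^2=o(\ln K).$$

Now $\beta/\ln K\to1$, $\eta$ is arbitrarily small, and $\mathbb E[\tau_i]$ is finite for each $K$. So for every $\delta>0$ there is a constant $c_\delta$, depending on the distributions, such that

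$$\mathbb E\big[(\tau_i-\ln K/J_i)_+\big]\le\delta\ln K+c_\delta\qquad\text{for all }K\ge1.$$

Next take any $0<\varepsilon<\Delta_i/2$. In a sweep $2\le t\le T$ that has $i\in S_t$ and is not bad, either $n_i<\tau_i$ or $n_i\,d(\mu_i+\varepsilon,\mu_1-\varepsilon)\le\alpha_T$. Therefore

$$\mathbb E[n_{i,T}]\le\max\Big\{\frac{\ln K}{J_i},\ \frac{\alpha_T}{d(\mu_i+\varepsilon,\mu_1-\varepsilon)}\Big\}+\delta\ln K+c_\delta+1+\frac3{2\varepsilon^2}.$$

As $T\to\infty$, we have $\ln(KT)\to\infty$ and $\alpha_T/\ln(KT)\to1$, uniformly in $K$. Let $T\to\infty$ and then $\varepsilon,\delta\to0$. Since also $n_{i,T}\le T$, we conclude that

$$\mathbb E[n_{i,T}]\le(1+o(1))\,\Gamma_i.\tag{12}$$

**Regret in Phase 2.** We show that, with high probability, $\ell_t=L_t$ in every sweep. The starting point is a bound on how far a running average can move. For any one arm, whatever its mean, and for $0\le a<x<1$,

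$$\mathbb P\big[\bar X_n\le a\text{ and }\bar X_s\ge x\text{ for some }s\ge n\big]\le e^{-nd(a,x)}.\tag{13}$$

For a single fixed $s$, this follows from the inequality of Hoeffding (1963) for sampling without replacement. We prove it directly for all $s$ at once.

Let $\mu$ be the mean of the arm. If $\mu\ge x$, use (1). If $\mu=0$, the event has probability zero. Otherwise put $\psi_p(h)=\ln(1-p+pe^h)$, so that $\mathbb E e^{hX}\le e^{\psi_\mu(h)}$ for all real $h$ by convexity. Choose $h=\ln\frac{x(1-\mu)}{\mu(1-x)}>0$. Then

$$hx-\psi_\mu(h)=d(x,\mu)\ge0,\qquad\psi_\mu(h+g)-\psi_\mu(h)=\psi_x(g)\quad\text{for all }g.$$

The process $Q_s=\exp(s(h\bar X_s-\psi_\mu(h)))$ is a nonnegative supermartingale, and $Q_s\ge1$ whenever $\bar X_s\ge x$. By Ville's maximal inequality, given the first $n$ samples, this happens for some $s\ge n$ with probability at most $Q_n$. So for every $g\le0$, the probability in (13) is at most

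$$\mathbb E\big[Q_n\,e^{gn(\bar X_n-a)}\big]\le e^{n(\psi_x(g)-ga)}.$$

The infimum over $g\le0$ is $e^{-nd(a,x)}$, which proves (13).

Now let $Y_j=\sup_{s\ge n\ge1}\varphi_n(\bar X_{j,n},\bar X_{j,s})$, and fix $y\ge0$. Suppose that $\varphi_n(\bar X_{j,n},\bar X_{j,s})>y$ with $\bar X_{j,s}>\bar X_{j,n}$. Put $a=\lceil n\bar X_{j,n}\rceil/n$. By the definition of $d_n$,

$$\bar X_{j,n}\le a<\bar X_{j,s}\qquad\text{and}\qquad n\,d(a,\bar X_{j,s})>y+\gamma_n.$$

So the event in (13) occurs, with $x\in(a,1)$ defined by $n\,d(a,x)=y+\gamma_n$. There are at most $n$ possible values of $a$. Downward moves are handled by replacing $X$ with $1-X$. A union bound gives

$$\mathbb P[Y_j>y]\le\sum_{n\ge1}2n\,e^{-y-\gamma_n}\le\frac{e^{-y}}{N\beta}.$$

With $\theta=1-1/\beta$, integrating this tail gives

$$\mathbb E e^{\theta Y_j}\le1+\frac{\theta}{(1-\theta)N\beta}\le1+\frac1N.$$

The $Y_j$ are independent. By Markov's inequality, the event $G=\{\sum_jY_j\le\beta\}$ satisfies

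$$\mathbb P[G^c]\le e^{1-\theta\beta}=e^{2-\beta}=\frac1{K(1+\ln K)}.\tag{14}$$

Assume that $G$ holds, and suppose the test removes an arm $i$ in sweep $u$, when the counts are $n_1,\dots,n_N$. Any vector $\lambda=(\bar X_{j,s_j})_j$ with all $s_j\ge n_j$ satisfies

$$\sum_j\varphi_{n_j}(\bar X_{j,n_j},\lambda_j)\le\sum_jY_j\le\beta<W_i,$$

and so it is not in $\Lambda_i$. In every sweep $t\ge u$, both $\hat\mu$ and $(\bar X_{j,t-1})_j$ are vectors of this form. Hence a removed arm never again maximizes either vector. In particular, no reset occurs. Every arm that has not been removed therefore has $t-1$ samples, and the two vectors agree on these arms. They have the same maximizers, so $\ell_t=L_t$ for all $t$.

It remains to bound the cost of $G^c$. A sweep $t\ge2$ led by a suboptimal arm $i$ is bad for $\varepsilon=\Delta_i/2$. Apply (7) with $m=\lceil2\ln K/\Delta_i^2\rceil$, together with (14):

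$$\mathbb E\big[\mathbf 1_{G^c}B_i(\Delta_i/2)\big]\le\frac{2m}{K(1+\ln K)}+\frac6{K\Delta_i^2}\le\frac{10}{K\Delta_i^2}.$$

Since $\ell_1=L_1$ always holds, we obtain

$$(K-1)\,\mathbb E\sum_{t=1}^T\Delta_{\ell_t}\le(K-1)F_T+\sum_{i:\Delta_i>0}\frac{10}{\Delta_i}.\tag{15}$$

If $N<KT$, then (6), (9) and (15) give (4). If $N\ge KT$, no arm receives more than one coin in the first $T$ rounds, so $R_T\le\sum_i\Delta_i$ and (4) again holds. Finally, $\Gamma_i\to\infty$ uniformly in $K$, so (6), (12) and (15) give (5). ∎

We now show that neither term of (5) can be reduced. Consider Bernoulli arms with mean vector $\mu\in(0,1)^N$. A strategy that always bets on one fixed arm has no regret if that arm happens to be best. We therefore consider $\bar R_T(\mu)$, the regret averaged over the $N!$ labelings of the arms. Any lower bound on it also holds for the worst labeling.

Strategies may be randomized and may depend on $K$. In analogy with Lai and Robbins (1985), call a strategy *efficient* if, for every $\lambda\in(0,1)^N$ and $a>0$, there is a constant $c_{\lambda,a}$ such that

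$$\bar R_T(\lambda)-KF_T(\lambda)\le c_{\lambda,a}(KT)^a\qquad\text{for all }K,T.$$

Algorithm 1 is efficient by (4). A strategy that is not efficient has, on some instance, a polynomial excess over $KF_T$ along some sequence of $(K,T)$.

**Theorem 2** *For Bernoulli arms with means in $(0,1)$, every strategy satisfies $\bar R_T(\mu)\ge KF_T(\mu)$. Every efficient strategy that is not given the horizon satisfies*

$$\bar R_T(\mu)\ge KF_T(\mu)+(1-o(1))\sum_{i:\Delta_i>0}\Delta_i\Gamma_i.\tag{16}$$

*For efficient strategies that are given the horizon, (16) holds along every sequence with $T\to\infty$ and $\ln K=o(T)$.*

**Proof:**

Let the strategy begin by relabeling the arms uniformly at random. This preserves $\bar R_T$ and makes the strategy symmetric, so its regret equals $\bar R_T$ under every labeling.

We now index rewards by rounds. Let $r_j(t)$ be the reward of arm $j$ in round $t$, observed or not, and let $z_j(t)=\sum_{s\le t}r_j(s)$. Call a coin bet on arm $j$ in round $t$ *misplaced* if $z_j(t-1)<\max_kz_k(t-1)$. Let $M_T$ be the number of misplaced coins in the first $T$ rounds.

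**The cost of leaving the leader.** This step refines the argument of Kotłowski (2016). Fix $\lambda\in(0,1)^N$, and give arm $j$ the mean $\lambda_{\sigma(j)}$, where $\sigma$ is a uniformly random permutation. Put $\theta_j=\ln\frac{\lambda_j}{1-\lambda_j}$. Given all past rewards, with totals $z$, the posterior is

$$p(\sigma)\propto\exp\Big(\sum_jz_j\theta_{\sigma(j)}\Big).$$

Let $m_j(z)=\sum_\sigma p(\sigma)\lambda_{\sigma(j)}$ and $g_j(z)=\max_km_k(z)-m_j(z)$. Pairing permutations that differ by exchanging arms $j$ and $k$ gives

$$m_j-m_k=\sum_{\sigma:\lambda_{\sigma(j)}>\lambda_{\sigma(k)}}p(\sigma)\,(\lambda_{\sigma(j)}-\lambda_{\sigma(k)})\Big(1-e^{-(\theta_{\sigma(j)}-\theta_{\sigma(k)})(z_j-z_k)}\Big).\tag{17}$$

So every arm with the largest total has the largest posterior mean. The bets in round $t$ depend only on past rewards and independent randomness. Comparing them with a bet of $K$ coins on $L_t$ yields

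$$\bar R_T(\lambda)-KF_T(\lambda)=\mathbb E_\lambda\sum_{t\le T}\sum_jb_j(t)\,g_j(z(t-1))\ge0.\tag{18}$$

Here symmetry lets us replace the average over $\sigma$ by the expectation under $\lambda$ itself. This proves the first claim.

Suppose that $\lambda$ has a unique largest coordinate, and that $z_j=\max_lz_l>z_k$. By the rearrangement inequality, some most probable $\sigma$ gives arm $j$ the largest mean, and this $\sigma$ has $p(\sigma)\ge1/N!$. Since $z_j-z_k\ge1$, its term in (17) is at least a positive constant depending only on $\lambda$. Each misplaced coin contributes at least this constant to (18). Efficiency therefore implies

$$\mathbb E_\lambda[M_T]=\mathcal O\big((KT)^a\big)\qquad\text{for every }a>0.\tag{19}$$

**Reduction to counting observations.** Take any sequence of pairs $(K,T)$ with $T\to\infty$, and with $\ln K=o(T)$ if the horizon is given. Let $\tilde n_i$ be the number of rounds $t\le T$ with $b_i(t)\ge1$. It suffices to show that, for each suboptimal $i$ and each $\eta\in(0,1)$,

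$$\mathbb P_\mu\big[\tilde n_i\ge(1-\eta)\Gamma_i-2\big]\to1.\tag{20}$$

To see this, apply (18) with $\lambda=\mu$. Almost surely $z(t)/t\to\mu$. The posterior then concentrates on permutations with $\mu_{\sigma(j)}=\mu_j$ for all $j$, so $g_i(z(t))\to\Delta_i$. Hence there is an almost surely finite $\rho$ such that $g_i(z(t-1))\ge(1-\eta)\Delta_i$ for all $i$ and all $t>\rho$. Its law does not depend on $K$, $T$ or the strategy. By (18), (20) and $\Gamma_i\to\infty$,

$$\bar R_T(\mu)-KF_T(\mu)\ge(1-\eta)\sum_i\Delta_i\,\mathbb E_\mu[(\tilde n_i-\rho)_+]\ge\big((1-\eta)^2-o(1)\big)\sum_{i:\Delta_i>0}\Delta_i\Gamma_i.$$

Since $\eta$ and the sequence are arbitrary, (16) follows.

To prove (20), we split the sequence according to which term attains the maximum in $\Gamma_i$. Both cases use a change of measure. If $\mathcal L$ is the log-likelihood ratio of $\mu$ to $\lambda$ for data that determine an event $E$, then

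$$\mathbb P_\mu[E]\le e^y\,\mathbb P_\lambda[E]+\mathbb P_\mu[E,\ \mathcal L>y].\tag{21}$$

**Many coins: $\ln K/J_i\ge\ln(KT)/I_i$.** Here $\ln T=\mathcal O(\ln K)$, so $K\to\infty$. Take the minimizer in (2) and raise its $i$th coordinate slightly. This gives $\lambda\in(0,1)^N$ in which arm $i$ is uniquely best and $\sum_jd(\mu_j,\lambda_j)<(1+\eta)J_i$. Put $n=\lfloor(1-\eta)\ln K/J_i\rfloor$, and define

$$E=\Big\{b_i(t)=0\text{ in at least two rounds }t\le n,\ \text{ and }\ z_i(n)<\max_jz_j(n)\Big\}.$$

Choose a fixed integer $q$ with $(q-1)(\lambda_i-\max_{j\ne i}\lambda_j)>1$, and put $H=qn$. We have

$$\mathbb E_\lambda[M_{H+1}]\le K^{o(1)}.\tag{22}$$

If the horizon is not given, this is (19) at time $H+1$, with the strategy left to run past $T$ if necessary. If it is given, then eventually $H+1\le T$, and we use (19) at time $T=K^{\mathcal O(1)}$.

Let $E'$ be the event that, over rounds $n+1,\dots,H$, arm $i$ gains more than $n$ on every other arm. This event is independent of $E$, and $\mathbb P_\lambda[E']\to1$ by the law of large numbers.

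For $u<v\le n$ and $t\ge n$, put

$$V_t=z_i(t)-r_i(u)-r_i(v)-\max_{j\ne i}z_j(t).$$

Let $E_{uv}$ be the event that $u$ and $v$ are the first two rounds with no coin on arm $i$, and that $V_t=-1$ for some $t\in[n,H]$. These events are disjoint. They also cover $E\cap E'$: on that event, with $u,v$ the first two such rounds, $V_n\le-1\le V_H$, and $V_t$ is an integer that changes by at most one per round.

The strategy never sees a reward from a round in which it does not bet on the arm. So $E_{uv}$, the bets made on it, and the first $t\ge n$ with $V_t=-1$ are all determined by the strategy's randomness and the rewards other than $r_i(u)$ and $r_i(v)$. Condition on these, and consider round $t+1$ on $E_{uv}$.

- If both hidden rewards are $1$, arm $i$ is the only leader, and $K-b_i(t+1)$ coins are misplaced.
- If both are $0$, arm $i$ is not a leader, and at least $b_i(t+1)$ coins are misplaced.

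Each case has conditional probability at least $\kappa=\min\{\lambda_i,1-\lambda_i\}^2$. Summing over $u<v$ gives

$$\mathbb E_\lambda[M_{H+1}]\ge\kappa K\sum_{u<v}\mathbb P_\lambda[E_{uv}]\ge\kappa K\,\mathbb P_\lambda[E]\,\mathbb P_\lambda[E'].$$

By (22), $\mathbb P_\lambda[E]\le K^{-1+o(1)}$.

Apply (21) to all rewards of the first $n$ rounds and the strategy's randomness, with $y=(1-\eta^2)\ln K\ge(1+\eta)J_in$. The law of large numbers gives $\mathbb P_\mu[\mathcal L>y]\to0$, so

$$\mathbb P_\mu[E]\le K^{-\eta^2+o(1)}+o(1)\to0.$$

But $\mathbb P_\mu[z_i(n)<z_1(n)]\to1$. So with probability tending to one, arm $i$ is skipped at most once in the first $n$ rounds. Then $\tilde n_i\ge\min\{T,n\}-1$, which gives (20).

**Many rounds: $\ln K/J_i<\ln(KT)/I_i$.** Since $J_i<I_i$, here $\ln K=\mathcal O(\ln T)$. Obtain $\lambda$ from $\mu$ by raising only the mean of arm $i$, to a value $\lambda_i\in(\mu_1,1)$ with $d(\mu_i,\lambda_i)<(1+\eta)I_i$. Put $n=\lfloor(1-\eta)\ln(KT)/I_i\rfloor=\mathcal O(\ln T)$ and $E=\{\tilde n_i\le n\}$.

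Under $\lambda$, Hoeffding's bound shows that arm $i$ is the only leader before every round in $(T/2,T]$, except with probability at most $NTe^{-(T/2-1)(\lambda_i-\mu_1)^2}$. This is eventually below $1/(KT)$. Outside this exception, $E$ implies $M_T\ge K(T/2-n)\ge KT/4$ for large $T$. By Markov's inequality and (19),

$$\mathbb P_\lambda[E]\le\frac{4\,\mathbb E_\lambda[M_T]+1}{KT}\le(KT)^{-1+o(1)}.$$

Apply (21) to the observed history, with $y=(1-\eta^2)\ln(KT)\ge(1+\eta)I_in$. Only the observed samples of arm $i$ contribute to $\mathcal L$. On $E$, it is therefore at most the maximum, over the first $n$ steps, of a random walk whose steps under $\mu$ have mean $d(\mu_i,\lambda_i)$. By the strong law, this maximum divided by $n$ tends to $d(\mu_i,\lambda_i)<(1+\eta)I_i$. Thus

$$\mathbb P_\mu[E]\le(KT)^{-\eta^2+o(1)}+o(1)\to0,$$

which gives (20) and completes the proof. ∎

## 4. Conclusions

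We have determined the optimal regret of Bernoulli bandits with betting to second order. It is $KF_T+(1+o(1))\sum_i\Delta_i\Gamma_i$, and one algorithm attains it for all $K$ without knowing the horizon. This closes the gap left by Niculescu-Mizil (2009). The part that is linear in $K$ is exactly what a gambler with full information would pay, and having to bet in order to observe adds only $\mathcal O(\ln K+\ln T)$.

The exploration of arm $i$ changes regime at $T=K^{I_i/J_i-1}$. For example, with two arms of means $(1\pm\Delta)/2$ and small $\Delta$, we have $I_2\approx2\Delta^2$ and $J_2\approx\Delta^2$. When $T$ is much larger than $\ln K/\Delta^2$, the second term is then about $\ln(K\max\{K,T\})/(2\Delta)$, so the transition occurs near $T=K$.

Two questions remain. Our upper bounds apply to general rewards in $[0,1]$, but we prove the constants optimal only for Bernoulli arms, and other distributions may allow smaller ones. Also, the second-order lower bound does not cover strategies that know the horizon when $T=\mathcal O(\ln K)$, where an arm may be too far behind to catch up before the game ends.
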